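# HOW MANY SWEEPS MAKE A KERNEL? THE EXACT DEPTH OF TENSORIZED ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tensorized Transformer attends along one coordinate at a time. A single sweep connects all tokens but produces only a thin family of kernels, and the number of sweeps needed for a general kernel has been unknown. We determine this number for frozen attention weights. On a grid with $n$ points along each of $d$ axes, the threshold is exactly $L_*=1+n+\dots+n^{d-1}$ blocks, for all $n,d\ge2$. At this depth, and not earlier, products of axial matrices are dense among complex matrices, and products of axial softmax matrices fill an open set of full attention matrices. When $n$ is a prime power, every full attention matrix is realized exactly by $\lceil L_*/d\rceil$ sweeps with one head and two channels. Widening to $n-1$ channels saves no sweep. In two dimensions, whether $n+1$ softmax factors can produce nearly hard attention turns out to be equivalent to the existence of an affine plane of order $n$.

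## 1 INTRODUCTION

Attention on multidimensional grids is often factorized to reduce its cost. **Axial attention** (Ho et al., 2019) restricts each block to the lines of one coordinate. The **tensorized Transformer** (Anonymous, 2027) composes such blocks in cyclic sweeps and is a universal approximator of PDE solution operators when its width may grow. Its authors motivate the sequential design by freezing the attention weights and expanding a sweep into products of one-dimensional operators. Further sweeps contribute further products.

We ask when this process is complete. *How many sweeps are needed before the composite kernel is as general as full attention?*

Counting suggests an answer. With $N=n^d$ tokens, a full attention matrix has $N(N-1)$ free weights and an axial one has $N(n-1)$. Their ratio is

$$L_*=\frac{n^d-1}{n-1}. \tag{1}$$

This count has no slack. It is attained only if none of the weights is redundant, although the same lines are revisited in every sweep. To our knowledge, the best earlier bound comes from quantum circuit synthesis (Chen & Yu, 2015). In two dimensions it uses between $2n-1$ and $4n-5$ factors, whereas $L_*=n+1$, and its factors are unitary rather than stochastic.

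We show that Eq. 1 is exact. The starting point is that $L_*$ also counts the directions in a $d$-dimensional space over a field with $n$ elements. Our contributions are:

- We compute the dimension of the set of products of $L$ axial matrices for every $n$, $d$, and $L$, including side lengths for which no finite field exists.
- For prime-power $n$, we realize every full attention matrix with a single-head model, using a number of sweeps that is optimal at every width from $2$ to $n-1$.
- We prove that factoring nearly hard attention at the optimal depth is equivalent to the existence of a finite affine plane.

## 2 PROBLEM SETUP

Tokens are indexed by a grid with $n$ points along each of $d$ axes. An $N\times N$ matrix is *$j$-axial* if its $(x,y)$ entry vanishes whenever $x$ and $y$ differ outside coordinate $j$. A *sweep product* of length $L$ is

$$B_L\cdots B_1,\qquad B_t\text{ axial along coordinate }t \bmod d. \tag{2}$$

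Each group of $d$ factors is one *sweep*.

An *attention matrix* has positive entries and unit row sums. An *axial attention matrix* is axial, has unit row sums, and is positive in every permitted position. These are exactly the matrices that softmax produces from arbitrary logits. In the axial case, positional queries and keys of dimension $n$ suffice to supply the logits.

Following Anonymous (2027, Eq. 12), we freeze the attention weights and drop normalization and MLPs. With $H$ heads and $C$ data channels, the resulting *frozen model* maps $a\in\mathbb R^N$ to $Ka$ through

$$v_0=ap^{\top},\qquad v_t=v_{t-1}+\sum_{h=1}^H A_{t,h}\,v_{t-1}W_{t,h},\qquad Ka=v_Lp'. \tag{3}$$

Here $p,p'\in\mathbb R^C$, $W_{t,h}\in\mathbb R^{C\times C}$, and $A_{t,h}$ is an axial attention matrix along coordinate $t\bmod d$. We call $K$ the *kernel* of the model.

## 3 METHODS

We first describe sweep products as circuits (Section 3.1). We then route tokens using finite geometry (Section 3.2) and give a weaker routing condition that needs no field (Section 3.3).

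### 3.1 Sweeps as Circuits

A *circuit* has equally many wires at each level $0,\dots,L$. Layer $t$ consists of *gates*, whose inputs partition level $t-1$ and whose outputs partition level $t$. Each gate has as many inputs as outputs. Assigning a square matrix to every gate and multiplying the layers defines the *product map*.

A *routing* chooses a bijection from inputs to outputs at every gate. It splits the wires into paths from level $0$ to level $L$, called *strands*. Two strands *meet* if they pass through a common gate.

Eq. 2 is the product map of the *sweep circuit*, whose wires are grid points and whose gates are grid lines. We write a wire at level $t$ as a word $(x_{t+1},\dots,x_{t+d})$, where the symbol $x_s$ is its coordinate along axis $s\bmod d$. Layer $t$ replaces $x_t$ by $x_{t+d}$, so its gates are the words $(x_{t+1},\dots,x_{t+d-1})$. A strand is a sequence of symbols $(x_s)$.

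**Lemma 3.1** (Exact factorization). *Suppose the sweep circuit of length $L$ has a routing in which every two strands meet, and let $P$ be its overall permutation matrix. For every attention matrix $A$ and all sufficiently small $\epsilon>0$, the matrix $(1-\epsilon)P+\epsilon A$ is a sweep product of $L$ axial attention matrices.*

*Proof.* Label strands by their initial positions. Let $P_t$ be the permutation performed by the first $t$ layers, and let $m(z,z')\ge1$ count the meetings of $z$ and $z'$.

Given a matrix $Y$ with zero row sums, define $Y_t$ as follows. Its off-diagonal entry is $Y(z,z')/m(z,z')$ if $z$ and $z'$ meet in layer $t$, and zero otherwise. Its diagonal makes the row sums zero. Then $\sum_tY_t=Y$. Hence

$$\Phi(\epsilon,Y)=\epsilon^{-1}\big[(I+\epsilon Y_L)\cdots(I+\epsilon Y_1)-I\big]$$

is a polynomial map into the matrices with zero row sums, and $\Phi(0,Y)=Y$.

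For small $\epsilon$, the implicit function theorem solves $\Phi(\epsilon,Y)=P^{-1}A-I$ with $Y$ close to $P^{-1}A-I$. In particular, $Y$ is positive off the diagonal. The matrices $B_t=P_t(I+\epsilon Y_t)P_{t-1}^{-1}$ are therefore axial attention matrices, and their product is $(1-\epsilon)P+\epsilon A$. □

### 3.2 Routing by Finite Geometry

**Example: the $3\times3$ grid.** Give the strand $z\in\mathbb F_3^2$ the symbols

$$z_1,\quad z_2,\quad z_1+z_2,\quad z_1-z_2,\quad z_1,\quad z_2 .$$

The gates of the four layers are the four parallel classes of lines in $\mathbb F_3^2$. Every two strands meet once, and every strand returns to its starting point. These two sweeps have $72$ free weights, as does a $9\times9$ attention matrix.

In general, we order the directions along a Singer cycle (Singer, 1938).

**Lemma 3.2** (Singer routing). *Let $n$ be a prime power. The sweep circuit of length $L_*$ has a routing in which every two strands meet. The circuit of length $d\lceil L_*/d\rceil$ has such a routing with $P=I$.*

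*Proof.* Take the symbols to be $\mathbb F_n$, and view $V=\mathbb F_{n^d}$ as a vector space over $\mathbb F_n$. Call a sequence $(u_t)_{t\in\mathbb Z}$ in $V$ *admissible* if any $d$ consecutive terms form a basis.

Given such a sequence, let $\ell_s$ be the linear functional that equals one on $u_s$ and vanishes on $u_{s-1},\dots,u_{s-d+1}$. Any $d$ consecutive functionals are independent, since they are triangular against the corresponding vectors. The sequences $x_s=\ell_s(z)$, for $z\in V$, therefore form a routing. The common kernel of $\ell_{t+1},\dots,\ell_{t+d-1}$ is $\mathbb F_nu_t$. Thus $z$ and $z'$ meet in layer $t$ exactly when $z-z'\in\mathbb F_nu_t$.

Let $\omega$ generate $V^\times$. The sequence $u_t=\omega^t$ is admissible, and it runs through all directions with period $L_*$. This proves the first claim.

For the second claim, we insert $d\lceil L_*/d\rceil-L_*\le d-1$ vectors into this cycle of directions. Since $(d-1)^2\le2^d-1\le L_*$, we can leave at least $d-1$ original terms between successive insertions. Let $\lambda\ne0$ be a functional vanishing on $1,\dots,\omega^{d-2}$. An inserted vector $u$ preserves admissibility if $\lambda(\omega^{-s}u)\ne0$ for $d$ prescribed consecutive values of $s$. These $d$ functionals of $u$ are independent, so we can make them all equal to one. Repeating the enlarged cycle gives periodic functionals $\ell_s$ whose period is divisible by $d$. Hence $P=I$. □

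### 3.3 Peeling

For $d=2$ and $L=n+1$, a routing in which all strands meet is an affine plane of order $n$. No such plane exists for $n=6$ or $n=10$ (Bruck & Ryser, 1949; Lam et al., 1989). We avoid this obstruction by treating one strand at a time and allowing the routing to change in between.

A circuit is *peelable* if it has no wires, or if some routing has a strand that meets all the others and whose deletion leaves a peelable circuit.

**Lemma 3.3** (Peeling). *The complex product map of a peelable circuit has surjective differential on a nonempty Zariski-open set.*

*Proof.* We use induction on the number of strands. Let $\gamma$ be the first strand deleted. Consider assignments whose layer matrices have the form $1\oplus B'_t$, where the first coordinate follows $\gamma$. Split the product into the four corresponding blocks.

Varying a weight along $\gamma$ spans the upper-left block. Varying the $B'_t$ spans the lower-right block for generic $B'$, by induction.

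Next, vary the weight from the input of $\gamma$ in layer $t$ to another output $e$ of the same gate. This changes only the lower-left block, in the direction $B'_L\cdots B'_{t+1}\delta_e$. When $B'$ is the given routing, these directions include every standard basis vector, because $\gamma$ meets every strand. They therefore span for generic $B'$. The upper-right block is symmetric.

These three conditions on $B'$ define nonempty Zariski-open subsets of an affine space, so they can be met simultaneously. Surjectivity at one point implies surjectivity on a Zariski-open set. □

The following result is the main technical step. Its proof is in Appendix A.

**Proposition 3.4.** *For all $n\ge2$ and $d\ge1$, the sweep circuit of length $L_*$ is peelable.*

## 4 FACTORIZATION THEORY

**Theorem 4.1** (Exact depth). *Let $n,d\ge2$ and $L\ge1$. The Zariski closure of the complex sweep products of length $L$ has dimension*

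$$\min\{N^2,\;N+LN(n-1)\}. \tag{4}$$

*Moreover, each of the following holds if and only if $L\ge L_*$:*

1. *Complex sweep products are dense in $\mathbb C^{N\times N}$.*
2. *Sweep products of axial attention matrices contain a nonempty open subset of the attention matrices.*
3. *Sweep products of unitary axial matrices have positive Haar measure in $U(N)$.*

*Proof.* Let $V_L$ be the closure, and let $V_0$ be the space of diagonal matrices. Each $V_L$ is stable under left multiplication by diagonal matrices. A generic axial matrix is an axial matrix with unit diagonal times a diagonal matrix. Therefore

$$\dim V_L\le\dim V_{L+1}\le\dim V_L+N(n-1).$$

Lemma 3.3 and Proposition 3.4 give $\dim V_{L_*}=N^2=N+L_*N(n-1)$. Each of the first $L_*$ increments must then equal $N(n-1)$. This proves Eq. 4 and claim 1.

For claim 2, necessity follows by counting weights. For sufficiency, take generic complex factors and put

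$$D_0=I,\qquad D_t=\operatorname{diag}(B_t\cdots B_1\mathbf 1),\qquad A_t=D_t^{-1}B_tD_{t-1}.$$

The $A_t$ are axial with unit row sums, and their product is the row normalization of $B_L\cdots B_1$. The product map is thus dominant between the complex affine spaces defined by unit row sums. Its differential is then surjective on a nonempty Zariski-open set. This set contains a tuple of axial attention matrices, since such tuples form an open set of real points. The real product map is a submersion there.

For claim 3, recall that a proper complex algebraic set of matrices meets the unitary group in a set of Haar measure zero. This gives necessity. It also shows that unitary tuples are Zariski dense, so for $L\ge L_*$ the differential is surjective at one of them. That differential is the complexification of the differential of the unitary product map, which is therefore a submersion. □

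With a second channel, the open set in claim 2 extends to all attention matrices.

**Theorem 4.2** (Realization by tensorized Transformers). *Consider the frozen model in Eq. 3.*

1. *If $n$ is a prime power, every attention matrix is the kernel of a model with one head, two channels, and $\lceil L_*/d\rceil$ sweeps.*
2. *For every $n$, every real matrix with constant row sums is the kernel of a model with two heads, two channels, and $L_*$ blocks.*
3. *If $n\ge3$, $C\le n-1$, and $LH<L_*$, then almost no attention matrix is a kernel or a limit of kernels.*

*In particular, for prime-power $n$, one head, and $2\le C\le n-1$, the least number of sweeps that realizes all attention matrices is $\lceil L_*/d\rceil$.*

*Proof.* We first absorb the residual connection. If $B$ is an axial attention matrix, then so is $A'=((1+w)B-I)/w$ for large $w$, and $I+wA'=(1+w)B$. A head acting on one channel can thus apply any sweep product of axial attention matrices, up to a scalar that the readout removes.

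For claim 1, Lemmas 3.1 and 3.2 let the first channel compute $((1-\epsilon)I+\epsilon A)a$. The second channel retains $a$. A linear combination of the two is $Aa$.

For claim 2, let $K$ have row sums $c$, and choose $M_0$ in the open set of Theorem 4.1(2). For small $\epsilon$, this set also contains $M_1=M_0+\epsilon(K-cM_0)$. Compute $M_0a$ and $M_1a$ in separate channels, using one head for each, and read out $\epsilon^{-1}(M_1-M_0)a+cM_0a$.

For claim 3, the kernels form a semialgebraic set of dimension at most

$$LH\big(N(n-1)+C^2\big)+2C\le N(N-1)-(n-1)(n-2)<N(N-1).$$

Its closure has the same dimension. □

Theorem 4.1 does not depend on the arithmetic of $n$. For nearly hard attention, however, the arithmetic matters.

**Theorem 4.3** (Nearly hard attention). *Let $d=2$. The following are equivalent:*

1. *An affine plane of order $n$ exists.*
2. *For some permutation matrix $P$ and attention matrix $A$, there are arbitrarily small $\epsilon>0$ such that $(1-\epsilon)P+\epsilon A$ is a sweep product of $n+1$ axial attention matrices.*

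*Proof.* Given a plane, order its parallel classes cyclically, and let $x_s(z)$ label the line of class $s$ through the point $z$. These sequences form a routing in which all strands meet, so Lemma 3.1 applies.

Conversely, pass to a sequence $\epsilon\to0$ along which all factors converge. The limits are stochastic and have product $P$, so each has a nonnegative inverse. They are therefore permutation matrices, and they define a routing.

Index the factors by the strands of this routing. They then tend to $I$, and their product is $(1-\epsilon)I+\epsilon P^{-1}A$. Since all entries are nonnegative, every off-diagonal entry of every factor is $O(\epsilon)$. If two strands never met, their entry in the product would be $O(\epsilon^2)$, contradicting the positivity of $A$.

Thus every two strands meet. Each strand has only $(n+1)(n-1)=n^2-1$ meetings, so every two meet exactly once. The gates are then the lines of an affine plane on the $n^2$ strands. □

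**Remark 4.4.** On the $6\times6$ grid, seven softmax factors fill an open set of attention matrices. Yet for each fixed $P$ and $A$, they miss $(1-\epsilon)P+\epsilon A$ for all small $\epsilon$. The open set in Theorem 4.1(2) therefore cannot in general be replaced by the whole space.

## 5 COMPARISONS

### 5.1 Depth Counts

Table 1 compares Theorem 4.1 with the previous bound in two dimensions. The two equal-sided latent grids of Anonymous (2027) are $32^2$ and $16^3$. For these, Theorem 4.2 gives exactly $17$ and $91$ single-head sweeps.

Table 1: Number of alternating axial factors that suffice for density in $\mathbb C^{N\times N}$.

| Grid | From Chen & Yu (2015) | Theorem 4.1 (optimal) |
|---|---|---|
| $6\times6$ | 15 | 7 |
| $32\times32$ | 63 | 33 |
| $33\times33$ | 127 | 34 |
| $n\times n$ | $2^{\lceil\log_2n\rceil+1}-1$ | $n+1$ |

### 5.2 Related Works

**Controlled unitaries.** Unitary axial matrices are the controlled gates of Chen & Yu (2015). They factor every unitary with the counts in Table 1, which implies complex density. They also note that parameter counting makes their bound optimal up to a constant factor. We close this gap for generic complex matrices and for unitary sets of positive measure. Our result does not improve their worst-case bound for unitaries.

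**Monarch matrices.** One two-dimensional sweep is a Monarch matrix (Dao et al., 2022). Yoshizawa (2026) shows that this family has dimension $n^2(2n-1)$, which is the case $d=L=2$ of Eq. 4.

**Attention and neural operators.** Yun et al. (2020) and Anonymous (2027) prove universality for sparse and tensorized Transformers without determining a least depth. Yang et al. (2026) realize translation-structured kernels exactly with $d$ axial layers, using numbers of heads and channels that grow with the separation rank. Theorem 4.2 fixes both numbers and assumes no structure on the target.

**Techniques.** Proving generic factorization through a surjective differential follows Ye & Lim (2016). Peeling is in the spirit of the mode-by-mode elimination of Reck et al. (1994) and the Horace method of Alexander & Hirschowitz (1995). Appendix A.3 uses switching-network ideas (Beneš, 1965) and Pascal-matrix orderings (Faure, 1982).

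## 6 DISCUSSION

Every axial block adds its full count of $N(n-1)$ dimensions until the space of kernels is exhausted. In this sense, tensorization loses nothing per attention weight. For general kernels and narrow models, it also saves nothing.

The results have several limitations. First, they concern frozen weights and do not address how a network would compute those weights from its input. Second, the lower bound assumes fewer than $n$ data channels, so it does not cover the wide models used in practice. Third, the exact constructions use a large readout, and we give no bound on their conditioning. Finally, we leave open grids with unequal sides, and whether the second head in Theorem 4.2(2) is needed when $n$ is not a prime power.

## A PROOF OF PROPOSITION 3.4

If every two strands of a routing meet, the strands can be deleted in any order. This covers $d=1$, where the circuit is a single gate. By Lemma 3.2, it also covers all prime powers, including every $n\le5$.

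From now on, $n\ge6$, the symbols are $\mathbb Z_n$, and we use induction on $d$. Put

$$k=d-1,\qquad L'=\frac{n^k-1}{n-1},\qquad\text{so that}\quad L_*=n^k+L'.$$

We split the circuit into $n$ copies of the $k$-dimensional circuit and peel one copy after another (Appendix A.1). This requires a routing lemma, which we prove on short stretches of layers (Appendix A.2) and then assemble (Appendix A.3).

### A.1 Decomposition into Slabs

**Layout.** We designate $n^k$ layers as *ordinary* ($O$) and $L'$ layers as *special* ($S$). For $k=1$, the layout is

$$O^{\lceil n/2\rceil}\,S\,O^{\lfloor n/2\rfloor}. \tag{5}$$

For $k\ge2$, write $L'=2km+r$ with $0\le r<2k$. Call $J=S^kOS^k$ a *junction*, and let $J'$ be its shortest suffix with $r$ special layers. The layout is

$$J'\,O^{T_0}\,J\,O^{T_1}\,J\cdots J\,O^{T_m},\qquad 1\le T_i\le\bar T:=2k(n-1)+1, \tag{6}$$

where $T_i\equiv1\pmod k$ for $i<m$. Under these constraints, $\sum_iT_i$ can be any integer from $m+1$ to $(m+1)\bar T$. The required sum is $n^k-m-\mathbf 1_{r>k}$. It lies in this range because $2m+2\le n^k$ and $(m+1)\bar T>L'(n-1)=n^k-1$.

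The displayed powers of $O$ in Eqs. 5 and 6 are called *runs*. A run of $T$ layers has $T-1$ internal levels, called *steps*. Each step has a sign $\sigma$. All signs are $+1$, except that for $k\ge2$ the step numbered $kn$ in each run has sign $-1$.

**Slabs.** Choose indices $s\in\mathbb Z$, called *separators*, so that layer $t$ is special exactly when $\{t+1,\dots,t+k\}$ contains one. Each block $S^k$, including a truncated first block, corresponds to one separator. Distinct separators differ by at least $k+1$.

Assign the wire $(x_{t+1},\dots,x_{t+k+1})$ to the *slab* numbered

$$\begin{cases}x_s,&\text{if }\{t+1,\dots,t+k+1\}\text{ contains a separator }s,\\ \sigma\,(x_{t+k+1}-x_{t+1}),&\text{otherwise.}\end{cases} \tag{7}$$

Here $\sigma$ is the sign of the step, or $+1$ at the two ends of the circuit. All wires of a special gate lie in one slab. An ordinary gate has exactly one input and one output in each slab. Any union of slabs is therefore a circuit.

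Assign the non-separator indices cyclically to $k$ axes. Each ordinary gate becomes a point of $\mathbb Z_n^k$, and we call the point $0$ the *zero gate* of its layer. The special layers and the steps together pass through the axes in cyclic order. A special layer acts within each slab along the lines of its axis. At step $t$ of a run, with unit axis vector $e_t$, the wires of slab $j$ join

$$z\longmapsto z+j\sigma_te_t. \tag{8}$$

Every run that precedes a special layer has a number of steps divisible by $k$. We may therefore number the axes so that each run and each complete block $S^k$ begins with axis $1$.

Within one slab, a run is only a translation, which preserves lines. After relabeling and removing gates of size one, each slab is thus the $k$-dimensional sweep circuit of length $L'$. By induction, every slab is peelable.

**Lemma A.1.** *For $1\le\alpha\le n-1$, the union of slabs $1,\dots,\alpha$ has a routing in which every strand passes through a zero gate.*

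*Proof of Proposition 3.4 from Lemma A.1.* We peel the slabs in the order $n-1,\dots,0$, following the peeling of each slab. Suppose that slabs $0,\dots,\alpha-1$ and part of slab $\alpha$ remain. This part has a routing in which the next strand $\gamma$ meets all its other strands. If $\alpha=0$, nothing more is needed.

Otherwise, apply the symbolwise map $x\mapsto\gamma-x$. It is an automorphism of the sweep circuit that sends $\gamma$ to the zero sequence. Since Eq. 7 is linear, it sends slabs $0,\dots,\alpha-1$ to slabs $\alpha,\dots,1$. Lemma A.1 therefore routes the lower slabs so that all their strands meet $\gamma$. Combining the two routings allows us to delete $\gamma$. □

Slabs $1,\dots,\alpha$ carry $\alpha n^k$ strands, and each of the $n^k$ zero gates carries $\alpha$ of them. To prove Lemma A.1, it thus suffices to find a routing in which no strand passes through two zero gates. We call such a routing *good*.

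### A.2 Routing Through One Run

**Lemma A.2.** *Within each run, slabs $1,\dots,\alpha$ have a good routing.*

*Proof.* Number the layers of the run $1,\dots,T$. We split the slabs into small groups and route each group separately.

**A cut condition.** Let $\Lambda$ be a group of $q$ nonzero slabs. For sets $Z_1,\dots,Z_T\subseteq\mathbb Z_n^k$, each containing $0$, put

$$b_t=\sum_{j\in\Lambda}\big|(Z_t+j\sigma_te_t)\,\triangle\,Z_{t+1}\big|.$$

We claim that $\Lambda$ has a good routing if all such sets satisfy

$$q(|Z_1|-1)+\sum_{t=1}^{T-1}b_t+q(|Z_T|-1)\ \ge\ 2q(T-1). \tag{9}$$

To see this, delete the wires entering zero gates and give the other wires unit capacity. Take the zero gates of layers $1,\dots,T-1$ as sources. Send the outputs of the nonzero gates of layer $T$ to a sink.

A cut is specified by sets $Z_t\ni0$. Its capacity is $\sum_to_t+q(|Z_T|-1)$, where $o_t$ counts the wires from $Z_t$ to the complement of $Z_{t+1}$. Since $b_t=2o_t+q(|Z_{t+1}|-|Z_t|)$, twice this capacity is the left side of Eq. 9.

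The integral max-flow min-cut theorem now extends all $q(T-1)$ wires leaving the sources to wire-disjoint paths that enter no zero gate. Any completion of these paths to a routing is good. This proves the claim.

Since $b_t\ge q\,\big||Z_{t+1}|-|Z_t|\big|$, Eq. 9 holds whenever some $|Z_t|\ge T$. We may therefore assume that $|Z_t|<T$ for all $t$.

**Two consecutive slabs.** Fix a step $t$, two nonzero slabs $j,j+1$, and a line parallel to $e_t$. The wires of these slabs join the two copies of the line in a single cycle of length $2n$. Select the vertices of this cycle that lie in $Z_t$ and $Z_{t+1}$, respectively.

Call the line *full* if all vertices are selected, *empty* if none are, and *mixed* otherwise. Full and empty lines contribute nothing to $b_t$. A mixed line contributes $2$ if the selected vertices form an arc, and an even number at least $4$ otherwise.

The two copies of $0$ are selected and are not adjacent. Hence, if the line through $0$ contributes exactly $2$, it contains at least two points of each of $Z_t$ and $Z_{t+1}$.

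**The case $k\ge2$.** Split the slabs into consecutive pairs, leaving slab $1$ alone if $\alpha$ is odd.

Slab $1$ alone is good if the walk with increments $\sigma_te_t$ visits $T$ distinct points. Started at $0$, its first $kn$ points are distinct and satisfy $z_1-z_k\in\{0,1\}$. Because of the negative sign, the next $kn$ points are their translates by $-2$ along axis $k$, and these satisfy $z_1-z_k\in\{2,3\}$. Since $T\le2kn$, slab $1$ is good.

For a pair, we prove $\sum_tb_t+2(|Z_T|-1)\ge4(T-1)$ by dividing the steps into consecutive segments. It suffices to show that every step $t$ begins a segment of some length $i\ge1$ with

$$b_t+\dots+b_{t+i-1}+2(|Z_T|-1)\,\mathbf 1_{t+i=T}\ \ge\ 4i. \tag{10}$$

If $b_t\ge4$, take $i=1$. Assume from now on that $b_t\le2$.

*Suppose no line of step $t$ is full.* Then the line through $0$ contributes $2$, and all other lines are empty. So $Z_{t+1}$ lies on that line and has at least two points. If $t+1=T$, take $i=1$.

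Otherwise, step $t+1$ uses a different axis. Its line through $0$ contains just one point of $Z_{t+1}$, so it contributes at least $4$. Its line through another point of $Z_{t+1}$ is mixed and contributes at least $2$. Thus $i=2$ works.

*Suppose some line $F_1$ of step $t$ is full,* and assume that Eq. 10 fails for every $i\le T-t$. Then step $t+i$, if it exists, has at most $2i+1$ mixed lines.

For $i\le\min\{k,T-t\}$, let $F_i$ be the coordinate flat containing $F_1$ with directions $e_t,\dots,e_{t+i-1}$. Put $f_i=|Z_{t+i}\cap F_i|$. For $i<\min\{k,T-t\}$, these $f_i$ points lie on distinct lines of step $t+i$, and all but at most $2i+1$ of those lines are full. Therefore

$$f_1=n,\qquad f_{i+1}\ge n(f_i-2i-1).$$

As $n\ge6$, this gives $f_2\ge3n$ and, by induction, $f_i\ge2in$ for $i\ge3$. There are three possibilities.

- If $T-t<k$, take $i=T-t$. Then $2(|Z_T|-1)\ge2(f_i-1)\ge4i$, so Eq. 10 holds.
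- If $T-t\ge k\ge3$, then $|Z_{t+k}|\ge2kn>T$.
- If $T-t\ge k=2$, then $Z_{t+1}$ contains $F_1$ and at least $n-3$ perpendicular lines. Hence $|Z_{t+1}|\ge n(n-3)+3\ge4n-3=\bar T\ge T$.

Each possibility contradicts an assumption, so Eq. 10 holds for some $i$.

**The case $k=1$.** Now $T-1<n/2$. Split the slabs into an initial group of at most three, followed by groups of four consecutive slabs.

For a group of four, we show that $b_t\ge8$ at every step. An arc of the cycle above meets both sides in cyclic intervals. If $Z_t$ or $Z_{t+1}$ is not a cyclic interval, each of the two pairs of slabs therefore contributes at least $4$.

Otherwise, both sets are intervals of length less than $n/2$. Consider the four terms of $b_t$.

- If the lengths differ by at least two, every term is at least $2$.
- If they differ by one, at most two terms equal $1$, and the others are at least $3$.
- If they are equal and at least two, all terms are even and at most one vanishes. In that event, a slab at distance two from it contributes at least $4$.
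- If both lengths are one, both sets are $\{0\}$ and every term equals $2$.

In each case $b_t\ge8$, which gives Eq. 9.

It remains to route the initial group. Slabs $1$ and $2$ are each good alone, since $T-1<n/2$. So is slab $3$ if $3\nmid n$.

If $3\mid n$ and the group contains slab $3$, we route slabs $1$ and $3$ together. The two strands leaving any zero gate follow the walks

$$0,1,2,3,6,7,\dots,n-1\qquad\text{and}\qquad 0,3,\ 4,7,\dots,4,\ 5,8,\dots,5 .$$

The first walk stops at $3$ when $n=6$. The second goes once around each nonzero residue class modulo $3$. Both have at least $n/2$ steps, and neither returns to $0$. No directed edge occurs twice in the two walks together, so copies started in different layers share no wire. They therefore extend to a good routing. □

### A.3 Joining the Runs

Inside a junction, we keep every strand in its slab. The junction then consists of two $k$-dimensional sweeps, with the zero gate at position $0$ between them.

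**Lemma A.3.** *Let $X,X'\subseteq\mathbb Z_n^k$ satisfy $|X'|=|X|+1$. There is a set $U\not\ni0$ such that one sweep can route $X$ onto $U$, and one sweep can route $U\cup\{0\}$ onto $X'$.*

*Proof.* Call $U$ *left-balanced* if, for each $i$, the numbers of its points with prescribed first $i$ coordinates differ by at most one. Define *right-balanced* in the same way using the last $i$ coordinates.

One sweep can route any set $X$ onto any left-balanced set $U$ of the same size. List the points of $X$ line by line along axis $1$. Assign them new first coordinates in a cyclic order that starts with the values occurring most often in $U$. Points on one line receive distinct values, and each value is used as often as in $U$. Now continue inductively within each hyperplane. By time reversal, one sweep can also route any right-balanced set onto any set of the same size.

For $\nu=\sum_{c<k}\nu_cn^c$ with digits $0\le\nu_c<n$, define

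$$\psi(\nu)_r=\sum_{c=0}^{k-1}\binom rc\nu_c \bmod n,\qquad r=0,\dots,k-1 .$$

Take any $i$ consecutive values of $r$ and the columns $c=0,\dots,i-1$. By the Vandermonde formula, this submatrix of binomial coefficients has determinant one. Thus, as the lowest $i$ digits of $\nu$ vary, the first $i$ coordinates of $\psi(\nu)$ take every value once, and so do the last $i$.

It follows that $\psi$ is a bijection and that the image of every initial segment is both left- and right-balanced. Translation preserves both properties. We can therefore take $U=\{\psi(\nu)-\psi(|X|):0\le\nu<|X|\}$. □

*Proof of Lemma A.1.* Consider a run of length $T$ preceded by $u$ ordinary layers, and route it by Lemma A.2. Exactly $\alpha T$ strands pass through its zero gates. Since $u+T\le n^k$, we can choose $\alpha u$ other strands, which we call *reserved*.

We may freely reassign the input wires of each gate in the first layer of the run. List the reserved strands gate by gate and assign them to slabs $1,\dots,\alpha$ cyclically. Then exactly $u$ of them enter in each slab. In the same way, reassign the outputs of the last layer so that the strands that are reserved or have passed a zero gate leave with exactly $u+T$ in each slab.

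In each slab, we now connect these $u+T$ exits to the reserved entrances of the next run. For $k=1$, there are $u+T$ such entrances, and the single special gate connects the two sets. For $k\ge2$, there are $u+T+1$. Lemma A.3 fills them with the given strands, which avoid the zero gate of the junction, and with the one new strand that passes through it.

If $J'$ contains an ordinary layer, route it by restricting the routing of Lemma A.3 with $X=\varnothing$. Otherwise, the first run has no reserved strands and $J'$ can be routed arbitrarily.

By induction over the runs, the strands that have passed a zero gate before entering a run are exactly its reserved strands. These avoid its zero gates and that of the following junction. The whole routing is therefore good, which proves Lemma A.1 and completes the proof of Proposition 3.4. □
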